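\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{remarks}{Remark}
\newtheorem{example}{Example}

\newcommand{\HH}{{\bf H}}
\newcommand{\Ht}{\widetilde{\bf H}}
\newcommand{\KK}{{\bf K}}
\newcommand{\PP}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\dn}{\operatorname{dn}}

\title{A short proof of the eigenvalue count for the Rubinstein-Sternberg model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linearization $\Ht$ of the Rubinstein-Sternberg equation on an
interval, which is a rank one perturbation, in general non-symmetric, of a Neumann
Sturm-Liouville operator $\HH$. Anastasio, Barreiro and Bronski showed that, for
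non-singular $\HH$, the operator $\Ht$ has as many positive eigenvalues as $\HH$ if
$d=\langle\one,\HH^{-1}\one\rangle$ is negative, and one fewer if $d$ is positive.
We give a short proof. For $d\neq0$, moving the zero eigenvalue of $\Ht$ to $d$
turns $\Ht$ into the product of a positive definite operator with $\HH$, and the
count is then Sylvester's law of inertia. The proof uses no continuation argument
and no index formula for constrained operators. A small shift of $\HH$ also gives
the count when $d=0$ or $\HH$ is singular.
\end{abstract}

\noindent
\textbf{Keywords:} Rank one perturbations, Sylvester's law of inertia, Nonlocal
Allen-Cahn equation

\section*{Introduction}

This paper concerns the eigenvalue problem
\begin{equation}
\Ht v = v_{xx}+Vv-\frac{1}{2L}\int_{-L}^{L}Vv\,dx=\lambda v,
\qquad v_x(\pm L)=0,
\label{eqn:main}
\end{equation}
with $V$ a bounded real function. For $V=f'(u)$ it governs the stability of a
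stationary solution $u$ of the phase separation model of Rubinstein and
Sternberg~\cite{RS92},
\begin{equation}
u_t=u_{xx}+f(u)-\frac{1}{2L}\int_{-L}^{L}f(u)\,dx,\qquad u_x(\pm L)=0 .
\label{eqn:RS}
\end{equation}
The aim is to count the unstable eigenvalues of $\Ht$ in terms of the local operator
$\HH=\partial_{xx}+V$.

Freitas~\cite{F95} proved that the eigenvalues are real and bounded the number of
positive ones. Anastasio, Barreiro and Bronski~\cite[Theorem 1]{ABB} found the exact
number when $\HH$ is non-singular and $d=\langle\one,\HH^{-1}\one\rangle\neq0$: the
nonlocal term removes one positive eigenvalue if $d>0$ and none if $d<0$. We know of
two routes to this theorem.
\begin{itemize}
\item The proof in \cite{ABB} multiplies the nonlocal term by a coupling constant.
It keeps the eigenvalues real by means of the Aronszajn-Krein formula and a Herglotz
function, follows them as the constant varies, and differentiates the one that
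reaches the origin.
\item One can instead restrict $\Ht$ to functions of zero mass, identify the
restriction with a self-adjoint constrained operator, and prove or quote an index
formula for constrained quadratic forms. Such formulae are given by
Maddocks~\cite{M85}, by Kapitula and Promislow~\cite{KP12}, who simplified earlier
proofs, and by Tran and Zhou~\cite{TZ}.
\end{itemize}

Here we replace both by one identity. With $w=\HH^{-1}\one$ and $\PP$ the projection
that subtracts the mean,
\[
\Ht+w\langle\one,\cdot\,\rangle=\bigl(\PP+w\langle w,\cdot\,\rangle\bigr)\HH .
\]
Suppose that $d\neq0$. The left side has the eigenvalues of $\Ht$, except that $0$
has become $d$. The right side is a positive definite operator times $\HH$, so it has
as many positive eigenvalues as $\HH$. Comparing the two sides gives the count.

Both devices are classical. Moving a single eigenvalue by a rank one term is the
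deflation of Hotelling~\cite{H33} and Brauer~\cite[Theorem 27]{B52}, and the statement
about products is a form of Sylvester's law~\cite[\S7.6]{HJ}. Our contribution is the
observation that one deflation of $\Ht$ is such a product, which we have not found in
the literature.

In \S\ref{sec:basic} we fix notation and prove the form of Sylvester's law that we
need. In \S\ref{sec:RS} we prove the theorem of \cite{ABB}, including its statements
on the kernel and on stability. The only outside result used for this is the spectral
theorem for compact self-adjoint operators. We then treat the degenerate cases and an
example. The separate study of rank two perturbations in \cite{ABB} is not considered
here.

\section{Basic Calculations}\label{sec:basic}

We work in the real space $L^2(-L,L)$, with inner product $\langle\cdot,\cdot\rangle$,
and complexify when speaking of eigenvalues. The constant function $1$ is written
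$\one$, and $\langle\one,v\rangle$ is called the mass of $v$. On the domain
$\DD=\{v\in H^2(-L,L): v_x(\pm L)=0\}$ the operator $\HH$ is self-adjoint and bounded
above, with compact resolvent. Let
\[
\PP v=v-\frac{1}{2L}\langle\one,v\rangle\one
\]
be the orthogonal projection onto the functions of zero mass. Since $v_{xx}$ has zero
mass for $v\in\DD$, Eqn.~\eqref{eqn:main} says that
\begin{equation}
\Ht=\PP\HH .
\label{eqn:PH}
\end{equation}

\begin{df}\label{df:stab}
We write $n_+({\bf A})$ for the number of eigenvalues of ${\bf A}$ with positive real
part, counted with algebraic multiplicity. We call $\Ht$ \emph{spectrally stable} if
every eigenvalue that has an eigenfunction of zero mass has negative real part.
\end{df}

The following lemma is Sylvester's law. Its proof is the usual dimension count; see,
for instance, Berkolaiko and Kuchment~\cite[\S2]{BK22}.

\begin{lem}\label{lem:syl}
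Suppose that $\HH$ is non-singular, and let $\KK$ be a bounded symmetric operator with
$\KK\geq c\,{\bf I}$ for some $c>0$. In the equivalent inner product
$[v,z]=\langle\KK^{-1}v,z\rangle$, the operator $\KK\HH$ is self-adjoint and has an
orthonormal basis of eigenfunctions. Moreover $n_+(\KK\HH)=n_+(\HH)$.
\end{lem}

\begin{proof}
For $v,z\in\DD$ we have $[\KK\HH v,z]=\langle\HH v,z\rangle$, so $\KK\HH$ is symmetric
in the new inner product. Its inverse $\HH^{-1}\KK^{-1}$ is everywhere defined and
compact. Hence $\KK\HH$ is self-adjoint, with an orthonormal eigenbasis $e_j$ and real
eigenvalues $\mu_j$, and
\[
\langle\HH v,v\rangle=\sum_j\mu_j\,[v,e_j]^2,\qquad v\in\DD .
\]
This form is positive definite on the span of the $e_j$ with $\mu_j>0$. Any subspace
of $\DD$ of larger dimension contains a non-zero vector orthogonal to that span, and
there the form is non-positive. So $n_+(\KK\HH)$ is the largest dimension of a
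subspace of $\DD$ on which $\langle\HH v,v\rangle$ is positive definite. This number
does not depend on $\KK$, and $\KK={\bf I}$ is allowed.
\end{proof}

\section{The Rubinstein-Sternberg model}\label{sec:RS}

Suppose that $\HH$ is non-singular, and put
\[
k=n_+(\HH),\qquad w=\HH^{-1}\one,\qquad d=\langle\one,w\rangle .
\]
By \eqref{eqn:PH}, $\Ht v=0$ exactly when $\HH v$ is constant. Thus the kernel of
$\Ht$ is spanned by $w$.

Let $d\neq0$, and define
\[
\KK v=\PP v+\langle w,v\rangle w .
\]
The form $\langle\KK v,v\rangle=\|\PP v\|^2+\langle w,v\rangle^2$ vanishes only on
constants orthogonal to $w$, hence only at $v=0$. As $\KK$ is symmetric and
$\KK-{\bf I}$ has finite rank, Lemma~\ref{lem:syl} applies. From $\KK\one=d\,w$ we get
$[w,v]=\langle\one,v\rangle/d$, and in particular $[w,w]=1$. From
$\langle w,\HH v\rangle=\langle\one,v\rangle$ we get
\begin{equation}
\KK\HH v=\Ht v+\langle\one,v\rangle w=\Ht v+d\,[w,v]\,w .
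\label{eqn:key}
\end{equation}
So $w$ is a unit eigenfunction of $\KK\HH$ with eigenvalue $d$, and we may take it as
a member of the eigenbasis in Lemma~\ref{lem:syl}. By \eqref{eqn:key}, $\Ht$ is
self-adjoint for $[\cdot,\cdot]$ and diagonal in the same basis, with the same
eigenvalues, except that the eigenvalue $d$ at $w$ is replaced by $0$. Since $\KK\HH$
has $k$ positive eigenvalues, $\Ht$ has $k$ if $d<0$ and $k-1$ if $d>0$.

It remains to read off stability. If $d\neq0$ the eigenvalues are real and the kernel
contains no non-zero function of zero mass, while every eigenfunction with a non-zero
eigenvalue lies in the range of $\PP$. Hence stability is equivalent to $n_+(\Ht)=0$.
If $d=0$ then $w$ is a null vector of zero mass, and stability fails. Finally, if
$k=0$ then $\HH$ is negative definite and $d=\langle\HH w,w\rangle<0$. We have proved
the following.

\begin{thm}[Anastasio, Barreiro and Bronski]\label{thm:main}
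Let $V$ be bounded and real, for instance $V=f'(u)$. Suppose that
$\HH=\partial_{xx}+V$, with Neumann conditions, is non-singular and that
$n_+(\HH)=k$. Then the kernel of $\Ht$ is one-dimensional. If
$\langle\one,\HH^{-1}\one\rangle\neq0$, then all eigenvalues of $\Ht$ are real and
semisimple, and
\[
n_+(\Ht)=\begin{cases}
k, & \langle\one,\HH^{-1}\one\rangle<0,\\
k-1, & \langle\one,\HH^{-1}\one\rangle>0.
\end{cases}
\]
The operator $\Ht$ is spectrally stable if and only if either $k=0$, which forces
$\langle\one,\HH^{-1}\one\rangle<0$, or $k=1$ and
$\langle\one,\HH^{-1}\one\rangle>0$.
\end{thm}

\begin{remarks}
Spectral stability is not formally defined in \cite{ABB}. Definition~\ref{df:stab} is
the notion used there for the cubic nonlinearity. The weaker requirement
$n_+(\Ht)=0$ gives the same criterion when $d\neq0$. When $d=0$ we have
$\Ht\HH^{-1}w=\PP w=w$, so the zero eigenvalue has a Jordan block, and the corollary
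below gives $n_+(\Ht)=k-1$. For the weaker notion the condition $d>0$ in the criterion
should therefore read $d\geq0$.
\end{remarks}

The count in \cite{ABB} omits the case $d=0$, and singular $\HH$ is only sketched
there. Both cases follow by applying Theorem~\ref{thm:main} to a shifted potential.
The result agrees with the known formulae for constrained forms
(\cite[Theorem 1.1]{TZ}, \cite[Theorem 2]{CM}), and the same shift appears in the
second of these.

\begin{corr}\label{cor:all}
Let $V$ be bounded and real, and let $n_+(\HH)=k$, where $\HH$ may be singular. The
eigenvalues of $\Ht$ are real. If $\HH w=\one$ has a solution with
$\langle\one,w\rangle\geq0$ then $n_+(\Ht)=k-1$. Otherwise $n_+(\Ht)=k$.
\end{corr}

\begin{proof}
Let $\phi_i$ be an orthonormal eigenbasis of $\HH$, with eigenvalues $\lambda_i$. For
small $\epsilon>0$ the operator $\HH-\epsilon$ is non-singular with $k$ positive
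eigenvalues, and
\[
d(\epsilon)=\langle\one,(\HH-\epsilon)^{-1}\one\rangle
=\sum_i\frac{\langle\one,\phi_i\rangle^2}{\lambda_i-\epsilon}.
\]
If $\HH w=\one$ has no solution, then some term with $\lambda_i=0$ is present and
$d(\epsilon)\to-\infty$ as $\epsilon\downarrow0$. If it has a solution $w$, then no
such term is present and $d(\epsilon)$ decreases strictly to $\langle\one,w\rangle$.
So for all small $\epsilon>0$ we have $d(\epsilon)>0$ in the first case of the
corollary and $d(\epsilon)<0$ in the second. Theorem~\ref{thm:main} then shows that
$\PP(\HH-\epsilon)$ has real eigenvalues, of which $k-1$, respectively $k$, are
positive.

The ranges of $\Ht$ and $\PP(\HH-\epsilon)$ consist of functions of zero mass, so
their generalized eigenfunctions with non-zero eigenvalue have zero mass. On such
functions $\PP(\HH-\epsilon)=\Ht-\epsilon$. Hence the eigenvalues of $\Ht$ are real,
and $n_+(\PP(\HH-\epsilon))$ counts those that exceed $\epsilon$. Now let
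$\epsilon\downarrow0$.
\end{proof}

\begin{example}
The cubic front treated in \cite{ABB} is $u=\sn x$, with $f(u)=(1+m)u-2mu^3$. Here
$m\in(0,1)$ is the square of the elliptic modulus and $L$ is the quarter period. As
was noted there, the span of $\one$ and $\sn^2$ is invariant under $\HH$, and
$\sn\dn$ is a Neumann eigenfunction with eigenvalue $-3m$. Explicitly,
$\HH\one=1+m-6m\sn^2$ and $\HH\sn^2=2-3(1+m)\sn^2$, so
\[
w=\frac{1+m-2m\sn^2}{(1-m)^2}>0
\]
solves $\HH w=\one$. Thus $\langle\HH w,w\rangle=\langle\one,w\rangle>0$, and the
largest eigenvalue of $\HH$ is positive. The function $\sn\dn$ has one zero in
$(-L,L)$, so by Sturm's oscillation theorem the second eigenvalue is $-3m<0$.
Therefore $\HH$ is non-singular, $k=1$ and $d>0$, and the front is spectrally stable.
No elliptic integral has to be evaluated.
\end{example}

The closest earlier argument is the one through constrained forms, and the shortest
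version of it that we know has three steps. First, one checks that the restriction of
$\Ht$ to functions of zero mass is the self-adjoint operator of the restricted form
(compare Cox and Marzuola~\cite[Proposition 1]{CM}). Second, one expresses the
eigenvalue counts as indices of forms. Third, one compares the restricted and
unrestricted indices, using that $w$ is $\HH$-orthogonal to the functions of zero mass
(compare Tran and Zhou~\cite[Propositions 3.2 and 3.5]{TZ}).

The same geometry underlies our proof, since the functions of zero mass form the
$[\cdot,\cdot]$-orthogonal complement of $w$. However, only the second step still needs
an argument, which is Lemma~\ref{lem:syl}, and it is applied to a single form on its
whole domain. The first and third steps are replaced by Eqn.~\eqref{eqn:key}. That
equation also shows at once that the eigenvalues are real and semisimple, and it
explains why the sign of $d$ decides the count: $d$ is itself an eigenvalue of
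$\KK\HH$, namely the one that $\Ht$ replaces by zero.

\section{Discussion}

For non-singular $\HH$ and $d\neq0$, we have shown that the linearized
Rubinstein-Sternberg operator is self-adjoint in an explicit equivalent inner product,
and that it differs in exactly one eigenvalue from an operator with the same number of
positive eigenvalues as $\HH$. The proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:all} use only that $\Ht=\PP\HH$, where $\HH$ is self-adjoint and
bounded above with compact resolvent. They therefore apply, with $|\Omega|$ in place of
$2L$, to $\HH=\Delta+V$ with bounded real $V$ and Neumann conditions on a smooth
bounded domain $\Omega$ of any dimension.

\end{document}
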